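\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Order-Optimal Gossip Localization of Coarsely Mapped Networks From Very Noisy Bearings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the localization of $n$ sensors in $\R^d$, $d\ge2$, when each bearing is measured only once. The network has bounded degree and two distant beacons. It comes with a coarse map that fills a cube and has small local distortion, but may be wrong by a fixed fraction of the network diameter. The measurements are independent and their laws are unknown. We require only that the mean of each points in the true direction and has length at least $\lambda>0$, so almost all of them may be random outliers. If the sensor density exceeds a constant depending on $d$ and $\lambda$, we show that a randomized gossip protocol locates each sensor with error $O(\sqrt{\log n})$ for $d=2$ and $O(1)$ for $d\ge3$, in probability. It uses $O(n^{1+1/d}\log n)$ time slots, polylogarithmic memory and message size, and quasi-polynomial local computation. The order of the error is optimal among all estimators, and the number of slots is optimal up to the logarithm. In contrast, when the noise has a bounded density, the expected estimate of projection-based gossip collapses to a vanishing fraction of the network size.
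\end{abstract}

\section{Introduction}\label{sec:intro}
Large sensor networks are localized from a few beacons and from measurements between neighbors. Bearings are attractive because a camera or an antenna array can supply them. With exact bearings, an infinitesimally bearing rigid network with two beacons can be localized by a linear protocol \cite{ZZ}. Le-Phan, Trinh and Nguyen \cite{LTN} showed that this can be done by randomized gossip \cite{Boyd}, with one pair of neighbors communicating at a time. In practice a bearing between two fixed sensors carries an error that persists however long the protocol runs. Whether bearing-based localization scales to large networks depends on how these errors accumulate.

For relative \emph{position} measurements the problem is linear and the answer is known: on lattice-like networks the variance grows logarithmically in the plane and stays bounded in three dimensions \cite{BH}. Related results hold for synchronization over compact groups on grids \cite{Abbe}. Bearing errors behave differently, because they enter the \emph{coefficients} of the localization equations. There are only boundedly many measurements per unknown, so the resulting bias need not average out \cite{NS}. The perturbation bounds in \cite{SBA,ZZ} apply when the noise is below a level that depends on the whole network; see \cite{ACV} for distances. The consistency results in \cite{Hu} concern one source and sensors with known positions. The recovery guarantees for corrupted directions in \cite{HLV} concern random graphs of growing degree. We know of no published bearing-only method whose error is shown to be a vanishing fraction of the diameter when the noise, the degree and the number of beacons stay fixed.

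This paper shows that bearings obey the same error law as relative positions, and that gossip attains it. We assume a network of large but bounded degree, two distant beacons, a coarse cubic map with small local distortion, and independent measurements whose means point in the true directions. The noise may be arbitrarily strong, provided the density is large enough for that noise level. The error is then of order $\sqrt{\log n}$ in the plane and of order one in higher dimensions (Theorem~\ref{thm:error}), after $O(n^{1+1/d}\log n)$ slots (Theorem~\ref{thm:time}). Theorem~\ref{thm:lower} gives the corresponding lower bounds. Least squares from directions is known to favor collapsed solutions \cite{OS}, and Theorem~\ref{thm:collapse} proves this for the protocol of \cite{LTN} under noise with a bounded density.

The proof has three ingredients. First, multilinear expressions in the bearings give local relations that are exact in expectation, up to an unknown factor. We read this factor as the probability that a link survives, an idea related to Lahiri's unbiased ratio estimator \cite{Lahiri}. Second, we solve the problem in a model where links really fail, using one-sided filters in which no measurement is ever multiplied by itself. Third, a comparison of covariances transfers the result to the actual measurements.

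Section~\ref{sec:prelim} states the model. Section~\ref{sec:main} constructs and analyzes the protocol. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Two Elementary Lemmas}
Constants $c,C>0$ depend only on $d$ unless stated otherwise, and may change from line to line. Logarithms are to base two, and $\br{z}=1+\|z\|$. A \emph{homothety} is a map $z\mapsto sz+t$ with $s\in\R$ and $t\in\R^d$.

\begin{lemma}\label{lem:tri}
Let $Z\subset\R^d$ have diameter at most $r$ and contain a triangle $z_1z_2z_3$ with altitudes at least $cr$. For $x:Z\to\R^d$, let $d_x(z,z')$ be the length of the component of $x(z)-x(z')$ orthogonal to $z-z'$. There is a homothety $h$ such that, for all $z\in Z$, $\|x(z)-h(z)\|$ is at most $C$ times the sum of $d_x$ over the pairs in $\{z,z_1,z_2,z_3\}$.
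\end{lemma}
\begin{IEEEproof}
Subtract a homothety so that $x(z_1)=0$ and $\|x(z_2)\|=d_x(z_1,z_2)$. This does not change $d_x$. A vector is controlled by its components orthogonal to two lines whose angle is bounded below. The lines from $z_3$ to $z_1$ and $z_2$ are such a pair. For any other $z$, so are two of the three lines from $z$ to the vertices.
\end{IEEEproof}

A function of several vectors is \emph{multi-affine} if it is affine in each. The next lemma uses the orthogonal expansion familiar from invariance principles \cite{MOO}.

\begin{lemma}\label{lem:comp}
Let $(Z_r)$ and $(Z'_r)$ be finite families of independent random vectors with $\E Z_r=\E Z'_r$ and ${\rm Cov}\,Z_r\preceq{\rm Cov}\,Z'_r$. For every multi-affine $X$, we have $\E X(Z)=\E X(Z')$ and ${\rm Var}\,X(Z)\le{\rm Var}\,X(Z')$.
\end{lemma}
\begin{IEEEproof}
Write $X=\sum_S\br{X_S,\bigotimes_{r\in S}(Z_r-\E Z_r)}$. The terms are orthogonal, so the mean is $X_\emptyset$ and the variance is $\sum_{S\ne\emptyset}X_S^\top(\bigotimes_{r\in S}{\rm Cov}\,Z_r)X_S$. Tensor products preserve the order of positive semidefinite matrices.
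\end{IEEEproof}

\subsection{Network and Measurement Model}
Sensors $1,\dots,n$ have distinct positions $p_i\in\R^d$ and form an undirected graph with edge set $E$. The bearings $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$ refer to a common frame. Sensors $1$ and $2$ are beacons and know their positions. Each sensor knows a \emph{nominal position} $q_i$ in $\Omega=[-\frac12,L-\frac12]^d$, where $L$ is a power of two. Put $\rho=2\sqrt d$.

\begin{assume}\label{as:net}
For parameters $M,\Delta,\delta,\kappa>0$:
\begin{enumerate}
\item Every ball of radius $1/100$ in $\Omega$ contains at least $M$ nominal positions.
\item $E$ contains all pairs at nominal distance at most $\rho$. All degrees and nominal edge lengths are at most $\Delta$.
\item For each $i$ there is an unknown $s_i\in(0,1]$ such that
$\|p_j-p_i-s_i(q_j-q_i)\|\le\delta s_i$ whenever $\|q_j-q_i\|\le\rho$.
\item $\|p_1-p_2\|\ge\kappa L$.
\end{enumerate}
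\end{assume}

Thus $n$ is of order $L^d$. Condition 3) allows $p_i=q_i+f(q_i)$ for every $(\delta/\rho)$-Lipschitz map $f$. So the nominal positions, even after the best homothety, may be wrong by order $\delta L$.

\begin{assume}\label{as:noise}
Each edge has one measurement $\hat g_{ij}=-\hat g_{ji}$, known to its ends. The measurements of different edges are independent unit vectors with $\E\hat g_{ij}=\lambda_{ij}g_{ij}$, where $\lambda_{ij}\ge\lambda>0$. Their laws and the numbers $\lambda_{ij}$ are unknown.
\end{assume}

This covers Gaussian angular noise in the plane and von Mises--Fisher noise of any strength. It also allows each measurement to be replaced by a uniformly random direction with any fixed probability below one.

Communication follows the gossip model of \cite{Boyd,LTN}: in each time slot a uniformly random sensor exchanges a message with a uniformly random neighbor. All sensors know $d$, $L$ and $\lambda$. Memory and message size are counted in real numbers.

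\textbf{Problem.} \emph{Under Assumptions~\ref{as:net} and \ref{as:noise}, with all parameters fixed and $L\to\infty$, find the smallest possible order of $\|\hat p_i-p_i\|$, and attain it by gossip.}

The answer is $\sqrt{\psi_L}$, where
\[
\psi_L=\log L\ \text{ if } d=2,\qquad \psi_L=1\ \text{ if } d\ge3 .
\]

\section{Main Results}\label{sec:main}
We first construct the local statistics and the lattice operators from which the algorithm is built. We then bound its second moments, its error and its running time. Throughout, $L$ is large and $\varepsilon\in(0,\frac1{10})$ is a small constant, to be chosen depending only on $d$. Up to Lemma~\ref{lem:main}, the constants $C$ do not depend on $\varepsilon$.

\subsection{Frames and Local Reports}
Divide $\Omega$ into unit \emph{cells}, identified with their centers $m\in\Lambda=\{0,\dots,L-1\}^d$, and let $N=L^d$. Cells at distance one are \emph{adjacent}. Cell $m$ selects two \emph{keepers} $i,i'$ with nominal positions within $1/100$ of $m$ and of $m+\be_1/20$. The first is its \emph{leader}. The \emph{frame} $F_m=(o_m,\ell_m)\in\R^{d+1}$ is
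\begin{equation}\label{eq:frame}
\ell_m=\frac{\br{p_{i'}-p_i,q_{i'}-q_i}}{\|q_{i'}-q_i\|^2},\quad o_m=p_i+\ell_m(m-q_i).
\end{equation}
For an ordered pair of adjacent cells and any field $F:\Lambda\to\R^{d+1}$, put
\begin{align*}
H_{mm'}(o,\ell)&=(o+\ell(m-m'),\ell),\\
(\partial F)_{mm'}&=F_m-H_{mm'}F_{m'}.
\end{align*}
We write $\ell(Y)$ for the last coordinate of $Y\in\R^{d+1}$.

By condition 3), on two adjacent cells the true frames are $(sm+t,s)+O(\delta s)$ for some $s\in(0,1]$ and $t$. Hence, if $\delta$ is small in terms of $d$ and $\varepsilon$,
\begin{equation}\label{eq:beta}
(\partial F)_{mm'}=\ell_{m'}\beta_{mm'},\quad \|\beta_{mm'}\|\le\varepsilon,\quad 0<\ell_{m'}\le2,
\end{equation}
where the first equation defines $\beta_{mm'}$. Also, $o$ is $C$-Lipschitz on $\Lambda$, and every sensor of cell $m$ is within $C$ of $o_m$.

\begin{lemma}\label{lem:rep}
Let $\delta$ be small and $M\lambda^{36}$ be large in terms of $d$ and $\varepsilon$. For each cell $m'$ adjacent to $m$, the leader of $m$ can compute $3^d+1$ \emph{reports} $(a,b)\in\R\times\R^{d+1}$ from the data of its neighbors. All reports in the network are independent, and each satisfies, for some unknown $\bar a$,
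\begin{equation}\label{eq:rep}
\begin{gathered}
\E(a,b)=\bar a\,(1,\beta_{mm'}),\qquad \varepsilon^2\le1-\bar a\le2\varepsilon^2,\\
{\rm Cov}(a,b)\preceq\tfrac14\varepsilon^2\mathbf I .
\end{gathered}
\end{equation}
\end{lemma}
\begin{IEEEproof}
A \emph{trial} uses two relay sensors $u,v$, used by no other trial, with nominal positions within $1/100$ of $m+0.4\be_1$ and $m+0.4\be_2$. Let $[x,y]=x^1y^2-x^2y^1$. For each of the four keepers $w$ of $m$ and $m'$, direct computation gives $|[q_w-q_u,q_w-q_v]|\ge1/20$. So $[g_{uw},g_{vw}]$ is bounded away from zero and has a known sign. Define
\[
X_w=g_{uw}\,[g_{uv},g_{vw}]\prod_{w'\ne w}[g_{uw'},g_{vw'}].
\]
Take the bracket of $p_w-p_u=(p_v-p_u)+(p_w-p_v)$ with $g_{vw}$. This gives $X_w=\theta(p_w-p_u)$, where $\theta=\prod_{w'}[g_{uw'},g_{vw'}]/\|p_v-p_u\|$ does not depend on $w$. Evaluating $(\ell_{m'},(\partial F)_{mm'})$ with $X$ in place of $p$ therefore gives $\theta\ell_{m'}(1,\beta_{mm'})$, and $c\le|\theta\ell_{m'}|\le C$.

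Each $X_w$ is linear in each of the nine bearings involved. Substitute the measurements and multiply by a constant of the appropriate sign. The result is a vector of norm at most $C$ with mean $\bar a(1,\beta_{mm'})$, where $c\lambda^9\le\bar a\le1$. Different trials use different edges.

Let $(a_j,b_j)$, $j\le T_2$, be averages of disjoint groups of $T_1$ trials, and put
\[
(a,b)=(1-\varepsilon^2)\sum_{j}(a_j,b_j)\prod_{i<j}(1-a_i).
\]
Its mean is $(1-\varepsilon^2)\big(1-\prod_j(1-\E a_j)\big)(1,\beta_{mm'})$. This has the required form for $T_2$ of order $\lambda^{-9}\log(1/\varepsilon)$. In each coordinate, every summand is a product of independent factors with means in $[-1,1]$ and variances at most $C/T_1$. Its variance is at most $(1+C/T_1)^{T_2}-1$. So $T_1$ of order $T_2^3/\varepsilon^2$ gives the covariance bound. A cell needs $CT_1T_2$ relays.
\end{IEEEproof}

We say that $m$ \emph{owns} these reports. For each pair $(m,m')$, one of them is called \emph{ordinary}. The others are \emph{spare} and are indexed by $m+\{-1,0,1\}^d$.

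\subsection{Lattice Operators}
By \eqref{eq:beta}, the scales $\ell$ and the numbers $\beta$ determine the residuals $\partial F$. The next two lemmas recover positions and scales from residuals. They are discrete analogues of integral representations such as those of \cite{Resh}, and they hold for every field $F=(o,\ell)$.

A \emph{link} is a pair $e=(m,m+\be_\alpha)$ with tail $m$ and head $m+\be_\alpha$. When measuring distances we identify it with its tail. Reversing some coordinate axes gives $2^d$ \emph{orientations} of the links. We write everything for the standard orientation $+$ and obtain the others by reflection.

\begin{lemma}\label{lem:R}
Let $h_\Lambda$ be the homothety that fits $o$ on $\Lambda$ in least squares. There are linear maps $\cR^\pi$, one for each orientation $\pi$, with
\[
o-h_\Lambda=\textstyle\sum_\pi\cR^\pi\partial F .
\]
Each row $\varphi$ of $\cR^+$ belonging to a cell $x$ is supported in $[0,2L/3+1]^d$ and satisfies
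\[
\|\varphi_e\|\le C\br{e-x}^{1-d},\qquad\|\partial^\top\varphi\|_1\le C.
\]
The map $\cR^+$ is evaluated by $C$ weighted sums and broadcasts in each dyadic subcube of $\Lambda$.
\end{lemma}
\begin{IEEEproof}
Let $Q$ be a dyadic cube of side $r\ge2$. Join $x,y\in Q$ by a lattice path in $Q$ that stays within $C$ of the segment, and let $P$ project orthogonally to $y-x$. The vector $P(o_m+\ell_m(x-m))$ equals $Po_x$ at $m=x$ and $Po_y$ at $m=y$. Since $\|P(x-m)\|\le C$ on the path, it changes by at most $C\|(\partial F)_e\|$ along each link $e$. A given link lies on at most $\sum_xCr^d\br{e-x}^{1-d}\le Cr^{d+1}$ paths. So the average of $\|P(o_x-o_y)\|$ over $x,y$ is at most $C\Sigma_Q$, where
\[
\Sigma_Q=r^{1-d}\textstyle\sum_{e\subset Q}\|(\partial F)_e\|.
\]
Average Lemma~\ref{lem:tri} over triangles with vertices within $(r-1)/10$ of three fixed corners of $Q$. This gives a homothety whose average distance from $o$ on $Q$ is at most $C\Sigma_Q$.

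Let $h_Q$ be the least-squares fit on $Q$, with $h_{\{x\}}=o_x$. This fit reproduces homotheties, and its maximum on $Q$ is at most $C$ times the average of $\|o\|$. Thus $\|h_{Q'}-h_Q\|\le C\Sigma_Q$ on each child $Q'$ of $Q$. Write $h_{Q'}-h_Q$ on $Q'$ in terms of constants and $(x-x_{Q'})/r$, where $x_{Q'}$ is the center. By $\ell^1$--$\ell^\infty$ duality, each coefficient is a linear combination of the residuals in $Q$ with weights at most $Cr^{1-d}$. Summing over the cubes containing $x$ gives $o_x-h_\Lambda(x)=(\cR\partial F)_x$, with kernel at most $C\br{e-x}^{1-d}$. For a row $\varphi$ of $\cR$, $\partial^\top\varphi$ is a coordinate of the functional $o_x-h_\Lambda(x)$, which has $\ell^1$ norm at most $C$.

Finally, multiply the kernel by a $(C/L)$-Lipschitz partition of unity subordinate to the $2^d$ reflections of $[0,2L/3]^d$. This adds at most $C\|\varphi\|_1/L\le C$ to $\|\partial^\top\varphi\|_1$. Reorient the links of each piece using $(\partial F)_{mm'}=-H_{mm'}(\partial F)_{m'm}$.
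\end{IEEEproof}

Let $W=\Lambda\cap[0,5L/6]^d$, $2^J=L/32$ and $L_k=2^{J-k}$. For a field on cells or links, write
$\|f\|_{(x)}^2=\sum_m\br{m-x}^{d-1}\|f_m\|^2$.

\begin{lemma}\label{lem:K}
For $1\le k\le J$ there are convolution operators $S_k,K_k$ such that
\begin{equation}\label{eq:K}
\ell=S_ko+K_k\partial F\quad\text{on }W.
\end{equation}
Their values at $m$ use only cells and link tails in $m+[0,3L_k]^d$. The operator $S_k$ annihilates constants and has entries at most $CL_k^{-d-1}$. The entries of $K_k$ are at most $C\br{e-m}^{-d}$, and $K_k^\top$ has norm at most $C$ for $\|\cdot\|_2$ and for every $\|\cdot\|_{(x)}$.
\end{lemma}
\begin{IEEEproof}
Let $T_\alpha$ be the forward shift, $D_\alpha=T_\alpha-1$, and $U_{\alpha\nu}=D_\alpha o^\nu-\mathbf 1_{\alpha=\nu}\ell$. At each cell, $U$ is a fixed linear function of the residuals of the links leaving it. For $\nu\ne\alpha$,
\begin{equation}\label{eq:compat}
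D_\alpha\ell=D_\nu U_{\alpha\nu}-D_\alpha U_{\nu\nu}.
\end{equation}
Put $G_{\alpha,j}=2^{-j}\sum_{0\le i<2^j}T_\alpha^i$ and $A_j=\prod_\alpha G_{\alpha,j}^2$. Then $A_0=1$, $A_{j+1}=A_j\prod_\alpha\big((1+T_\alpha^{2^j})/2\big)^2$, and $T_\alpha^{2^j}-1=2^jG_{\alpha,j}D_\alpha$. Hence, for fixed polynomials $P_\alpha$,
\[
A_j-A_{j+1}=\sum_\alpha 2^jA_jG_{\alpha,j}P_\alpha(T_1^{2^j},\dots,T_d^{2^j})D_\alpha .
\]
Insert this and \eqref{eq:compat} into
\[
\ell=A_{J-k}(D_1o^1-U_{11})+\textstyle\sum_{j<J-k}(A_j-A_{j+1})\ell .
\]
This gives \eqref{eq:K} with $S_ko=A_{J-k}D_1o^1$ and the stated supports.

The entries of $A_jD_\nu$ are at most $C2^{-j(d+1)}$. So the $j$th term of $K_k$ has entries at most $C2^{-jd}$ and range $C2^j$. Its Fourier symbol at frequency $\vartheta$ is at most $C\min(2^j\|\vartheta\|,(2^j\|\vartheta\|)^{-1})$. Summing over $j$ gives the bounds on the entries and on the $\ell^2$ norm.

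The weighted bound follows by Stein's argument \cite{Stein}. Take $x=0$ and $\mu=(d-1)/2$. Conjugation by $\br{\cdot}^\mu$ changes the entry at $(m,m')$ by at most $C\br{m-m'}^{-d}|\br{m}^\mu\br{m'}^{-\mu}-1|$. Up to a constant, this is at most
\[
\begin{cases}
\br{m}^{\mu-d}\br{m'}^{-\mu}&\text{if }\br{m}\ge2\br{m'},\\
\br{m'}^{-d}&\text{if }\br{m'}\ge2\br{m},\\
\br{m-m'}^{1-d}\br{m}^{-1}&\text{otherwise.}
\end{cases}
\]
Since $\mu<d/2$, Schur's test applies with the function $\br{\cdot}^{-d/2}$.
\end{IEEEproof}

The rows of $S_k$ and $K_k$ outside $W$ are set to zero.

\subsection{Localization Algorithm}
We define an operator first for \emph{binary data}, meaning that every report has $a\in\{0,1\}$, with $b=0$ when $a=0$. Then we extend it to the actual reports.

A cell is \emph{dead} if it owns a report with $a=0$. Two cells \emph{touch} if their coordinates differ by at most one. A \emph{cluster} is a component of the dead cells under touching. It is \emph{treated} if it meets $W$ and has at most $\log L$ cells. The \emph{level} of a cell is $\tau(m)=\sum_\alpha m^\alpha$, and $\tau(e)$ is the level of the tail of $e$.

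Let $\cC$ be a treated cluster. Its \emph{outside} is the component of $\Lambda\setminus\cC$, under adjacency, that contains the corner $(L-1,\dots,L-1)$. The rest of $\Lambda$ is its \emph{hull}. Its \emph{shell} consists of the outside cells that touch it; none of these is dead. Its \emph{crossing links} are those between $\cC$ and its shell. Let $\tp(\cC)=m+\be_1$, where $m$ is the lexicographically first cell of maximal level in $\cC$.

\begin{lemma}\label{lem:geom}
The hull of a treated cluster lies in its bounding box. Its shell is connected and contains its top. There is a family of treated clusters, called \emph{outer}, with these properties: their hulls are disjoint, their shells avoid all these hulls, and every other treated cluster lies, with all cells touching it, in one of these hulls.
\end{lemma}
\begin{IEEEproof}
The complement of the bounding box is connected, as $d\ge2$, and contains the corner. A path of increasing level joins the top to the corner.

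Connectivity of the shell is classical \cite{Timar}; we recall the argument. Let $S$ be a component of the shell, and assign $1\in\mathbb Z_2$ to the links between $S$ and $\cC$ and $0$ to the others. On every elementary cube of $\Lambda$ meeting $\cC$, this is the gradient of $\mathbf 1_S$. So it sums to zero around every square, and is the gradient of some $f:\Lambda\to\mathbb Z_2$ vanishing on the outside. On each such cube, $f-\mathbf 1_S$ is constant. Hence $f=1$ on $\cC$, whereas a second component of the shell would force $f=0$ there.

Let $\cC^*$ be $\cC$ together with the cells touching it. It is connected and misses any other treated cluster $\cC'$, so it lies in the hull or in the outside of $\cC'$. In the first case the outside of $\cC'$ is strictly contained in that of $\cC$. Call $\cC$ outer if the first case never occurs. Iterating places $\cC^*$ in an outer hull for every other $\cC$. For distinct outer $\cC,\cC'$, suppose that a cell lies in both hulls. Follow a path from it to the corner until it first meets $\cC\cup\cC'$, say in $\cC$. This connects the cell to the outside of $\cC'$ without meeting $\cC'$, a contradiction.
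\end{IEEEproof}

For each treated $\cC$, fix a spanning tree of the shell rooted at the top. Set $\hat Y=0$ on $\cC$ and $\hat Y_{\tp(\cC)}=(0,1)$. For a shell cell $m$ with parent $m'$, set
\begin{equation}\label{eq:Y}
\hat Y_m=H_{mm'}\hat Y_{m'}+\ell(\hat Y_{m'})\,b ,
\end{equation}
where $b$ comes from the spare report for $(m,m')$ indexed by the first cell of $\cC$ touching $m$. Different clusters use different spare reports.

For a link $e=(m,m')$, let $b_e$ come from its ordinary report. Put $\gamma_{\cC,e}=(\partial\hat Y)_e-\ell(\hat Y_{m'})b_e$ if $e$ crosses $\cC$, and $\gamma_{\cC,e}=0$ otherwise. For a scalar field $v$, define
\begin{equation}\label{eq:B}
(Bv)_e=b_e\,v_{m'}+\sum_{\cC\text{ treated}}\gamma_{\cC,e}\,v_{\tp(\cC)} .
\end{equation}
The first term imitates \eqref{eq:beta}, and the second passes information around the clusters. Substituting \eqref{eq:K} and \eqref{eq:B} into each other repeatedly leads to
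\begin{equation}\label{eq:cB}
\cB^+=\cR^+\sum_{k=1}^{J}(BK_1)(BK_2)\cdots(BK_{k-1})BS_k .
\end{equation}

The entry $B(e,m)$ vanishes unless $\tau(m)>\tau(e)$, and $K_k(m,e)$ vanishes unless $\tau(e)\ge\tau(m)$. So no product of entries in \eqref{eq:cB} uses a row or a column of $B$ twice. Fix the values $a$. Then each ordinary $b$ occurs in one row of $B$ only, each spare $b$ occurs in one column only, and the entries of $B$ are multi-affine in the vectors $b$. Therefore so are the entries of $\cB^+$.

As a function of one report, an entry thus has the form $(1-a)X_0+aX_1+b^\top X_2$. Expanding in every report gives a unique multi-affine function of the reports that agrees with the entry on binary data. We denote it by $\ext$. This operation is linear, and it is multiplicative on functions of disjoint sets of reports. Define
\[
\cB=\textstyle\sum_\pi\ext\cB^\pi .
\]
Like $S_k$, it annihilates constant fields. Let ${\rm id}$ be the field $m\mapsto m$, and let $m(i)$ be the cell of sensor $i$. The algorithm is as follows.
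\begin{enumerate}
\item Compute the reports of Lemma~\ref{lem:rep}.
\item Starting from $y={\rm id}$, repeat $y\leftarrow{\rm id}+\cB y$ a total of $\log L+1$ times.
\item Broadcast $p_1,p_2,y_{m(1)},y_{m(2)}$. Sensor $i$ outputs
\begin{equation}\label{eq:out}
\hat p_i=p_1+\|p_2-p_1\|\,\frac{y_{m(i)}-y_{m(1)}}{g_{12}^\top(y_{m(2)}-y_{m(1)})},
\end{equation}
or $p_1$ if the denominator is zero.
\end{enumerate}

\subsection{Second-Moment Bounds}
In the \emph{erasure model}, the reports are independent and binary. A report has $a=1$ with probability $\bar a$, its value in \eqref{eq:rep}. Given $a=1$, the vector $b$ is $0$ with probability $\frac12$, and otherwise it is $2\beta_{mm'}$ plus a uniform element of $\{\pm\varepsilon\}^{d+1}$. The mean of the report is $\bar a(1,\beta_{mm'})$, and
\begin{align*}
{\rm Var}(ua+v^\top b)&\ge\bar a\varepsilon^2\big((u+v^\top\beta_{mm'})^2+\tfrac12\|v\|^2\big)\\
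&\ge\tfrac14\varepsilon^2(u^2+\|v\|^2).
\end{align*}
By \eqref{eq:rep} and Lemma~\ref{lem:comp}, \emph{every bound on the variance or second moment of a multi-affine statistic in the erasure model also holds for the actual reports.}

We now work in the erasure model. There $\|b\|\le C\varepsilon$ and $\|\gamma_{\cC,e}\|\le C^{|\cC|}$. Each $b$ is zero with probability at least $\frac12$. So, given all the vectors $b$, cells are dead independently with probability at most $C\varepsilon^2$. Fix a set $\cC$, and let $X\ge0$ be a function of the vectors $b$ and the dead set. Suppose that, whenever $\cC$ is a cluster, removing it from the dead set leaves $X$ unchanged. Comparing the two dead sets gives the Peierls-type bound
\begin{equation}\label{eq:peierls}
\E[X\mathbf 1\{\cC\text{ is a cluster}\}]\le(C\varepsilon^2)^{|\cC|}\,\E X .
\end{equation}
At most $C^k$ possible clusters of size $k$ contain a given cell.

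A \emph{block} is either a link together with its $b_e$, or a treated cluster together with the spare vectors $b$ that it uses. The level of a block is that of the head of the link or of the top of the cluster. Column $m$ of $B$ is determined by the blocks of level at most $\tau(m)$. A random link field $\varphi$ is \emph{predictable} if each $\varphi_e$ is determined by the blocks of level at most $\tau(e)$. If $\varphi$ is predictable, so is $K_k^\top B^\top\varphi$.

\begin{lemma}\label{lem:energy}
Let $\varphi$ be predictable, let $\|\cdot\|$ be $\|\cdot\|_2$ or $\|\cdot\|_{(x)}$, and let $\varphi|_\cC$ be the restriction of $\varphi$ to the crossing links of $\cC$. For each constant $C_1=C_1(d)$, small $\varepsilon$ and $k_0\ge1$,
\begin{equation}\label{eq:energy}
\E\sum_{\substack{\cC\text{ treated}\\|\cC|\ge k_0}}C_1^{|\cC|}\|\varphi|_\cC\|^2\le(C\varepsilon^2)^{k_0}\E\|\varphi\|^2 .
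\end{equation}
Moreover, $\E\|B^\top\varphi\|^2\le C\varepsilon^2\E\|\varphi\|^2$.
\end{lemma}
\begin{IEEEproof}
Removing $\cC$ from the dead set deletes its block and leaves all other blocks unchanged. Its crossing links have $\tau(e)<\tau(\tp(\cC))$, so $\varphi|_\cC$ is unchanged. Apply \eqref{eq:peierls} and sum over $\cC$ to get \eqref{eq:energy}.

The first term of \eqref{eq:B} has norm at most $C\varepsilon$. In the second, distinct clusters have distinct tops, and a cluster has at most $2d|\cC|$ crossing links. The weights $\br{\cdot-x}^{d-1}$ at its top and at these links differ by a factor of at most $C^{|\cC|}$. Now use Cauchy--Schwarz and \eqref{eq:energy} with $k_0=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:main}
Let $\varepsilon$ be small, and let $\eta=o-h_\Lambda-\cB o$ for the true frames. For the actual reports, every cell $x$ and every row $w$ of $\cB$ satisfy
\begin{gather}
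\E\|w\|_2^2\le C\varepsilon^2/N,\qquad \E\|w-\E w\|_2^2=o(1/N),\label{eq:w}\\
\E\|\eta_x\|^2\le C\psi_L.\label{eq:eta}
\end{gather}
The $o(1/N)$ is uniform over rows, networks and noise laws.
\end{lemma}
\begin{IEEEproof}
Both $w$ and $\eta$ are multi-affine, so we may use the erasure model. It suffices to treat the orientation $+$ and one row $\varphi_0$ of $\cR^+$, belonging to $x$. Put
\[
f_k=B^\top\varphi_{k-1},\quad\varphi_k=K_k^\top f_k,\quad w=\textstyle\sum_{k=1}^JS_k^\top f_k .
\]
Then $w$ is the corresponding row of $\cB^+$, and the contribution to $\eta_x$ is $\eta^+=\br{\varphi_0,\partial F}-\br{w,o}$. Each $\varphi_k$ is predictable. All these fields are supported inside $W$, since $2L/3+3L/32+C\log^2L<5L/6$.

\emph{Step 1: size of $w$.} By Lemma~\ref{lem:R}, $\|\varphi_0\|_2^2\le C\psi_L$ and $\|\varphi_0\|_{(x)}^2\le CL$. By Cauchy--Schwarz, $\|\cdot\|_1^2\le CL\|\cdot\|_{(x)}^2$. Lemmas~\ref{lem:K} and \ref{lem:energy} give, for $k\ge1$,
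\begin{equation}\label{eq:gen}
\begin{gathered}
\E\|\varphi_k\|_2^2\le(C\varepsilon)^{2k}\psi_L,\\
\E\|f_k\|_1^2+\E\|\varphi_k\|_1^2\le(C\varepsilon)^{2k}L^2 .
\end{gathered}
\end{equation}
Since $\|S_k^\top f\|_2\le CL_k^{-1-d/2}\|f\|_1$, the $k$th term of $w$ has mean square norm at most $(C\varepsilon)^{2k}/N$. Summing proves the first bound in \eqref{eq:w}.

\emph{Step 2: concentration of $w$.} Fix $k_0$. Define $w'$ like $w$, but keep only the terms with $k\le k_0$ and only the clusters with $|\cC|<k_0$. Replace the factors $B$ one at a time and use \eqref{eq:energy} for the difference. This gives $\E\|w-w'\|_2^2\le C(C\varepsilon)^{2k_0}/N$.

In the rest of this step, $C'$ may depend on $k_0$. The truncated $B$ has bounded range, and its entries are bounded and depend on reports within a bounded distance. The absolute row and column sums of $K_k$ are at most $C\log L$. The entries of $S_k$, $k\le k_0$, are at most $C'L^{-d-1}$. Also $\|\varphi_0\|_\infty\le C$ and $\|\varphi_0\|_1\le CL$. So changing report $r$ changes a given entry of $w'$ by at most $c_r$, where
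\[
\max_rc_r\le\frac{C'\log^{k_0}L}{L^{d+1}},\qquad\sum_rc_r\le\frac{C'\log^{k_0}L}{L^{d}} .
\]
The Efron--Stein inequality \cite{BLM} bounds the variance of this entry by $\sum_rc_r^2$. Hence $\E\|w'-\E w'\|_2^2\le C'\log^{2k_0}L/(LN)$. Letting $L\to\infty$ and then $k_0\to\infty$ completes \eqref{eq:w}.

\emph{Step 3: an identity for $\eta^+$.} Let $\mathcal A$ be the event that no cluster has more than $\log L$ cells. Removing a larger cluster does not change $B$. So \eqref{eq:peierls} gives
\[
\E[(\eta^+)^2\mathbf 1_{\mathcal A^c}]\le N(C\varepsilon^2)^{\log L}\E(\eta^+)^2\le\tfrac12\E(\eta^+)^2,
\]
and it suffices to bound $\eta^+$ on $\mathcal A$.

Define $\tilde F=(\tilde o,\tilde\ell)$ to be $(o_{\tp(\cC)},0)$ on the hull of each outer cluster $\cC$, and $F$ elsewhere. Put $\xi=B\tilde\ell-\partial\tilde F$. Applying \eqref{eq:K} to $\tilde F$ gives
\[
\br{\varphi_{k-1},\partial\tilde F}=\br{S_k^\top f_k,\tilde o}+\br{\varphi_k,\partial\tilde F}-\br{\varphi_{k-1},\xi}.
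\]
Sum over $k$, and write $\Phi=\sum_{k<J}\varphi_k$ and $\zeta=\tilde F-F$:
\begin{equation}\label{eq:id}
\eta^+=-\br{\Phi,\xi}+\br{\varphi_J,\partial\tilde F}-\br{\partial^\top\varphi_0,\zeta}+\br{w,\tilde o-o}.
\end{equation}

\emph{Step 4: the first term is a martingale.} Condition on all the values $a$, with $\mathcal A$ holding. The vectors $b$ are then independent, and those owned by cells that are not dead have mean $\beta$. By Lemma~\ref{lem:geom}, a link $e=(m,m')$ in $W$ is of one of three kinds.

If both ends lie in an outer hull, then $\xi_e=0$. Indeed, $(\partial\tilde F)_e=0$, and $\tilde\ell$ vanishes at $m'$ and at the tops of all treated clusters that are not outer.

If both ends avoid the outer hulls, then $m$ is not dead, and $\xi_e=\ell_{m'}(b_e-\beta_e)$ by \eqref{eq:beta}.

Otherwise, $e$ crosses an outer cluster $\cC$ and no other cluster. Let $Y=(\tilde F-(o_\tp,0))/\ell_\tp$, where $\tp=\tp(\cC)$. This field vanishes on $\cC$, equals $(0,1)$ at the top, and obeys \eqref{eq:Y} on the shell with $\beta$ in place of $b$. So $Z=\hat Y-Y$ has mean zero, depends only on the spare vectors of $\cC$, and is bounded by $C^{|\cC|}$. From \eqref{eq:B},
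\[
\xi_e=\ell_\tp\big((\partial Z)_e-\ell(Z_{m'})\,b_e\big).
\]

Reveal the blocks in order of level, with links before clusters at equal levels. Assign links of the second kind to their own blocks, and links of the third kind to their clusters. The values $\Phi_e$ in a block's contribution are known before that block is revealed. For a cluster, so are the vectors $b_e$ of its crossing links. The contributions to $\br{\Phi,\xi}$ are therefore martingale differences. Averaging over $a$ and using \eqref{eq:energy} and \eqref{eq:gen},
\begin{align*}
\E[\br{\Phi,\xi}^2\mathbf 1_{\mathcal A}]&\le C\E\|\Phi\|_2^2+\E\sum_{\cC\text{ treated}}C^{|\cC|}\|\Phi|_\cC\|_2^2\\
&\le C\psi_L .
\end{align*}

\emph{Step 5: the other terms.} We have $\|\partial\tilde F\|_\infty\le C\log L$. By \eqref{eq:gen}, the second term of \eqref{eq:id} has mean square at most $(C\varepsilon)^{2J}L^2\log^2L\le C$.

On the hull of an outer $\cC$ we have $\|\zeta_m\|\le C|\cC|$. Summing \eqref{eq:peierls} with $X=1$ over the sets whose bounding box contains $m$ gives $\E\|\zeta_m\|^2\le C$. As $\|\partial^\top\varphi_0\|_1\le C$, the third term has bounded mean square.

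The square of the last term is at most $C\|w\|_2^2\Theta$, where $\Theta=\sum_{\cC\text{ treated}}|\cC|^{d+2}$. On the event $\Theta\le2N$, Step 1 applies. Now $\E\Theta\le N$, and the state of one cell changes $\Theta$ by at most $C\log^{d+2}L$. By the bounded differences inequality \cite{BLM}, $\Prob(\Theta>2N)\le\exp(-cN/\log^{2d+4}L)$. This event is negligible because $\|w\|_2^2\Theta\le\exp(C\log^2L)$ always holds. This proves \eqref{eq:eta}.
\end{IEEEproof}

\subsection{Localization Error}
\begin{theorem}\label{thm:error}
For every $d\ge2$ there are $\delta,C_0>0$, depending only on $d$, with the following property. Let $\lambda>0$, and let Assumptions~\ref{as:net} and \ref{as:noise} hold with this $\delta$ and with $M\ge C_0\lambda^{-36}$. Then, for every sensor $i$ and every $r>0$, the output \eqref{eq:out} satisfies
\begin{equation}\label{eq:thm}
\Prob\big(\|\hat p_i-p_i\|>r\sqrt{\psi_L}\big)\le\frac{C_0}{\kappa^2r^2}+o(1)
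\end{equation}
as $L\to\infty$. The $o(1)$ depends only on $d$, $\kappa$ and $L$.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal E$ be the event that $\cB$ has Frobenius norm at most $\frac12$ and that its rows at the cells $m(1),m(2),m(i)$ have norm at most $N^{-1/2}$. Fix $\varepsilon$ so small that, by \eqref{eq:w}, $\E\cB$ meets half of these bounds. Chebyshev's inequality and \eqref{eq:w} give $\Prob(\mathcal E)=1-o(1)$.

Write $h_\Lambda=s\,{\rm id}+t$ and $u=o-t-sy$. Since $\cB$ annihilates constants, each iteration acts as $u\leftarrow\cB u+\eta$. Initially $\|u\|_2\le CL\sqrt N$. On $\mathcal E$, after $\log L$ iterations, $\|u\|_2\le C\sqrt N+2\|\eta\|_2$. After one more, at each of the three cells $x$,
\[
\|u_x\|\le C+CN^{-1/2}\|\eta\|_2+\|\eta_x\| .
\]
Let $U$ be the maximum of $\|p_j-t-sy_{m(j)}\|$ over $j\in\{1,2,i\}$. By \eqref{eq:eta}, $\E[U^2\mathbf 1_{\mathcal E}]\le C\psi_L$.

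Multiplied by $s$, the numerator and denominator of the fraction in \eqref{eq:out} are within $2U$ of $p_i-p_1$ and $\|p_2-p_1\|$. Also $\|p_i-p_1\|\le CL$. So $\|\hat p_i-p_i\|\le CU/\kappa$ whenever $U\le\kappa L/4$. Markov's inequality now gives \eqref{eq:thm}.
\end{IEEEproof}

When the errors are uniformly small, the map can be replaced by a second set of measurements, such as those taken from the other end of each edge.

\begin{corollary}\label{cor:nomap}
Fix $d\ge2$ and $\mu>0$. For every sufficiently large $R$ there is $\sigma>0$ such that the following holds. Let the sensors be $1$-separated in $[0,D]^d$, with every point of the cube within $\mu$ of a sensor and with beacons at least $D/2$ apart. Let $E$ contain all pairs within distance $R$ and none beyond $2R$. Let each bearing be measured twice, all measurements being independent, with errors at most $\sigma$ and means parallel to the truth. Then a centralized estimator that knows $D,\mu,R,\sigma$ but no nominal positions satisfies \eqref{eq:thm}, with $L$ of order $D$ and constants depending on $d,\mu,R$.
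\end{corollary}
\begin{IEEEproof}
Choose any configuration $p'$ that meets the geometric hypotheses for $E$ and whose bearings are within $\sigma$ of the first measurements. One exists, since $p$ qualifies. Rescale $p'$ to nominal positions $q$ in $\Omega$, with $K\le D/L<2K$. Conditions 1) and 2) of Assumption~\ref{as:net} hold with $M\ge C_02^{36}$ if $K=K(d,\mu)$ is large and $R\ge4\rho K$.

The sensors within nominal distance $\rho$ of a given sensor form a clique. On it, Lemma~\ref{lem:tri} gives $p=sq+t+O(\sigma)$. Edge lengths lie in $[1,2R]$ and directions nearly agree in $p$ and $p'$, so $s$ lies between two positive constants. For small $\sigma$, conditions 3) and 4) follow after a fixed change of unit. Apply Theorem~\ref{thm:error} with $\lambda=\frac12$ to the second measurements, conditionally on the first.
\end{IEEEproof}

\subsection{Convergence Time}
\begin{theorem}\label{thm:time}
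Under the assumptions of Theorem~\ref{thm:error}, the algorithm can be run as a randomized gossip protocol with $(\log n)^{O(1)}$ memory per sensor and $(\log n)^{O(1)}$ numbers per message. With probability $1-o(1)$, all sensors hold their outputs after $C(d,\Delta)\,nL\log L$ slots.
\end{theorem}
\begin{IEEEproof}
We first give a synchronous implementation, in which the leaders store the fields. Adjacent cells have neighboring leaders. Step 1 takes $O(1)$ rounds and Step 3 takes $O(L)$. The operators $S_k,K_k$ are built from shifts and moving averages at dyadic scales up to $L_k$, so they take $O(L_k)$ rounds. The map $\cR^+$ takes $O(L)$ rounds and uses $O(\log L)$ preset weights per leader, which depend only on $d$, $L$ and the cell.

It remains to evaluate $\ext$. Split $K_k=K_k'+K_k''$, where $K'_k$ keeps the entries with $\tau(e)-\tau(m)\le4d\log L$. On binary data, $B(e,m)$ depends only on reports owned by cells within $\ell^1$ distance $2d\log L$ of $m$. Levels increase along each product in \eqref{eq:cB}. So the factors before and after any entry of $K_k''$ depend on disjoint sets of reports, and $\ext$ factorizes there. For $k\le j$, let
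\[
B_{k,j}=\ext\big((BK'_k)\cdots(BK'_{j-1})B\big).
\]
Then $(\ext\cB^+)y=\cR^+z_1$, where $z_{J+1}=0$ and
\[
z_k=\textstyle\sum_{j=k}^JB_{k,j}\,(S_jy+K_j''z_{j+1}).
\]
Each $B_{k,j}$ has range $O(\log^2L)$, and its entries depend only on reports within that distance. A leader collects these reports and computes its entries by summing the expansion term by term, in polylogarithmic space and quasi-polynomial time. One application of $\cB$ thus takes $O(L)$ rounds, and the whole algorithm takes $T=CL\log L$.

Under gossip, a sensor begins a round once it has received the previous round's message from every neighbor \cite{Awerbuch}. Neighbors differ by at most one round, so the memory grows by a constant factor. Tracing back the last message awaited shows that all sensors finish once every walk of length at most $T$ has had its edges activated in order. There are at most $n(\Delta+1)^T$ such walks. A given edge is activated in each slot with probability at least $1/(n\Delta)$. By Chernoff's bound, a given walk needs more than $C(d,\Delta)nT$ slots with probability at most $(2\Delta+2)^{-T}$. A union bound finishes the proof.
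\end{IEEEproof}

\section{Optimality and Comparison}\label{sec:lower}
In this section, constants may depend on all the fixed parameters, but not on $L$. We use a standard test function. Given a sensor $j$ and a radius $r$ of order $L$, put
\[
f_i=\begin{cases}\big(1-\log\br{q_i-q_j}/\log r\big)_+&\text{if }d=2,\\(1-\|q_i-q_j\|)_+&\text{if }d\ge3.\end{cases}
\]
Then $f_j=1$, and $f$ vanishes beyond nominal distance $r$ from $j$. Summing over annuli gives
\begin{equation}\label{eq:cap}
\textstyle\sum_{(i,i')\in E}(f_i-f_{i'})^2\le C/\psi_L .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $q$ be a grid of fixed spacing, with beacons at opposite corners, such that $p=q/2$ satisfies Assumption~\ref{as:net}. Let the noise be von Mises--Fisher with a known, fixed concentration.
\begin{enumerate}
\item For every estimator there is a configuration satisfying Assumption~\ref{as:net} for which a central sensor has error at least $c\sqrt{\psi_L}$ with probability at least $1/3$.
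\item For every gossip protocol stopped after $cnL$ slots, with $L$ large, there is such a configuration for which this error is at least $L$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Center $f$ at the central sensor, with $r=L/4$, and let $p'_i=p_i+2c\sqrt{\psi_L}f_i\be_1$. The beacons do not move. By \eqref{eq:cap}, $p'$ satisfies Assumption~\ref{as:net} for small $c$, and $\sum_E\|g_{ij}-g'_{ij}\|^2\le Cc^2$. The Kullback--Leibler divergence between the two data laws is a constant multiple of this sum. By Pinsker's inequality, their total variation distance is below $1/3$ for small $c$. So the estimator fails with probability at least $1/3$ under $p$ or under $p'$.

2) The central sensor is at least $T$ hops from the beacons, where $T$ is of order $L$. The probability that some walk of length $T$ from a beacon is activated in order within $S$ slots is at most $2\Delta^T\binom ST(2/n)^T$. This is $o(1)$ for $S\le cnL$ with $c$ small. If no such walk is activated, the sensor's output is the same for $p$ and for $p$ translated by $2L\be_1$.
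\end{IEEEproof}

Now run the protocol of \cite{LTN} on the measured bearings, with uniform choice of neighbors and a step size in $(0,1)$. Let $\hat{\mathbf A}_{ij}=\mathbf I_d-\hat g_{ij}\hat g_{ij}^\top$. Given the measurements, its expected estimate performs gradient descent on
\[
Q(x)=\sum_{(i,j)\in E}\Big(\frac1{\deg i}+\frac1{\deg j}\Big)\|\hat{\mathbf A}_{ij}(x_i-x_j)\|^2
\]
with $x_1=p_1$ and $x_2=p_2$ fixed, and converges to a minimizer $x$.

\begin{theorem}\label{thm:collapse}
Let Assumptions~\ref{as:net} and \ref{as:noise} hold with $M$ large in terms of $d$, and let the measurements have uniformly bounded densities on the sphere. With $\bar x$ the centroid of $x$,
\[
\E\,\frac1n\sum_i\|x_i-\bar x\|\le\frac{CL^{2-d/2}}{\sqrt{\psi_L}}=o(L).
\]
In particular, if $p=q$, the expected average error of $x$ is at least $cL$ for large $L$.
\end{theorem}
\begin{IEEEproof}
The beacons are at nominal distance at least $cL$. Center $f$ at sensor $2$, with $r$ equal to this distance. The competitor $p_1+f_i(p_2-p_1)$ and \eqref{eq:cap} give $Q(x)\le CL^2/\psi_L$.

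Consider the measured bearing Laplacian of a clique $\{i,j,u,v\}$, grounded at $i$. Its least eigenvalue is at least $c$ times its determinant. For fixed $\hat g_{ij}$, the determinant is a real-analytic function of the other five bearings. It is nonzero when five bearings come from two nondegenerate triangles on $ij$ and $\hat g_{uv}$ disagrees with them. By {\L}ojasiewicz's inequality and rotation invariance, it is below $t$ with probability at most $Ct^\theta$, where $\theta>0$ depends only on $d$.

Let $i,j$ be the leaders of adjacent cells, or a sensor and its leader. Take more than $1/\theta$ disjoint pairs $u,v$ in the cell of $i$. Given $\hat g_{ij}$, their determinants are independent. Using the largest gives $\|x_i-x_j\|\le Z_{ij}Q_{ij}^{1/2}$, where $\E Z_{ij}^2\le C$ and $Q_{ij}$ is the part of $Q(x)$ on these cliques. Each edge is used boundedly often. By Cauchy--Schwarz, the sum of $\|x_i-x_j\|$ over all these pairs has expectation at most $CL^{1+d/2}/\sqrt{\psi_L}$. The $\ell^1$ Poincar\'e inequality on $\Lambda$ bounds the average deviation from $\bar x$ by $CL^{1-d}$ times this sum. Finally, the average deviation of $q$ from its centroid is at least $cL$.
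\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
For coarsely mapped cubic networks of sufficiently large bounded degree, one noisy measurement of each bearing and two distant beacons determine each position to order $\sqrt{\log n}$ in the plane and to order one in higher dimensions. This holds for independent noise of any fixed strength whose mean points in the true direction. A gossip protocol attains these orders in nearly the least possible number of slots.

The result concerns orders of growth. The required density is very large, the local computation is quasi-polynomial, and we have not simulated the protocol. It remains open whether the coarse map can be removed under heavy noise, as Corollary~\ref{cor:nomap} does under small noise, and whether constant memory per sensor suffices.

\end{document}
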